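# LOG-EXPONENTIAL APPROXIMATION ALONG A DENSE SEQUENCE: THE OPTIMAL CONVERGENCE EXPONENT FOR SEMI-INFINITE PROGRAMS ON A CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-exponential method of Correa, López and Pérez-Aros replaces the constraints of a semi-infinite program by one smooth constraint. This constraint is built, with equal weights, from the first $k$ terms of a dense sequence of indices and a parameter $\rho_k$. We ask how fast the resulting solutions can converge when the sequence and the parameters are chosen as well as possible, independently of the problem. For the index set $[0,1]^d$ with $d\ge2$, and for smooth problems satisfying standard second-order regularity conditions, the answer is $k^{-2/(d+1)}(\ln k)^{(d-1)/(d+1)}$. An explicit sequence attains this order. No sequence and no parameters, monotone or not, give a smaller one, even for a family of linear problems. For $d=1$, the order $1/k$ is attained and its exponent cannot be improved. When $d\ge2$, the exponent $2/(d+1)$ lies strictly between the exponent $1/d$ of unsmoothed discretization and the exponent $2/d$ available at selected values of $k$.

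**Keywords.** Discretization; Log-exponential approximation; Lower bounds; Rate of convergence; Semi-infinite programming.

## 1. Introduction

A semi-infinite program has finitely many variables and infinitely many constraints. We write it as

$$\min\psi(x)\quad\text{subject to}\quad f(t,x)\le0\ \text{ for all } t\in T,\tag{P}$$

where $x\in\mathbb R^n$ and, in this work, $T=[0,1]^d$. Such problems occur in Chebyshev approximation, engineering design and robust optimization; see [5].

The simplest numerical approach keeps only the constraints indexed by finitely many *nodes* $t_1,\dots,t_k$. Its accuracy was analyzed by Still [17]. At a minimizer of order two, suitable grids of mesh size $h$ give an error $O(h)$ in the solution, that is, $O(k^{-1/d})$. Discretization is often combined with smoothing, as in Sheu and Lin [15] and Auslender, Goberna and López [1]. Royset and Pee [13] studied such combinations under a computing budget. Faster methods are known if the nodes may adapt to the problem [14] or the data may be interpolated [12].

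Correa, López and Pérez-Aros [2] recently studied a scheme that needs neither device. They fix a dense sequence $(t_i)$ in $T$ and numbers $\rho_k>0$ with $\rho_k^{-1}\ln k\to0$, and they consider

$$\min\psi(x)\quad\text{subject to}\quad\varphi_k(x):=\frac1{\rho_k}\ln\Big(\frac1k\sum_{i=1}^k\exp[\rho_kf(t_i,x)]\Big)\le0.\tag{P$_k$}$$

They prove convergence results for values, solutions and multipliers, but give no rate for the solutions. Their estimate for the supremum function [2, Corollary 3.2] adds a smoothing error to a discretization error, which suggests taking $\rho_k$ as large as possible.

In this paper we ask *which sequence and which parameters make the solutions of* $(\mathrm P_k)$ *converge fastest*. The answer is expressed through

$$R_k:=(k\ln k)^{-\frac1{d+1}},\qquad \varepsilon_k:=k^{-\frac2{d+1}}(\ln k)^{\frac{d-1}{d+1}}=R_k^2\ln k=\frac{R_k^{1-d}}k\qquad(k\ge2).\tag{1.1}$$

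With an explicit sequence and $\rho_k=R_k^{-2}$, the error is $O(\varepsilon_k)$ at every solution that is regular in the sense of Definition 2.1. For $d\ge2$, no choice made independently of the problem gives a smaller order. For $d=1$, none gives a larger exponent. The obstruction comes from a specific feature of [2]: each problem arises from the preceding one by adding a single node, and all nodes carry the same weight.

Two earlier ideas are close to ours. First, Dragomir, Portier and Priser [3] showed that averaging random samples with exponential weights can locate a minimizer more accurately than keeping the best sample. The same averaging effect lies behind our upper bound. Second, Sobol' [16] compared consecutive equal-weight quadrature rules and concluded that, for nontrivial classes of integrands, their errors cannot be $o(1/k)$ for all $k$; see also [6, 11]. We also compare two values of $k$, but that argument does not apply directly. Our integrand changes with $\rho_k$, which may oscillate arbitrarily, and the effect of a new node can be hidden by placing it where nodes are already crowded. Moreover, for $d\ge2$, the bound to be proved is much larger than $1/k$.

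The paper is organized as follows. Section 2 collects the assumptions and two known results. Section 3 constructs the sequence and proves the upper bound (Theorem 3.1 and Corollary 3.1). Section 4 contains the main result, Theorem 4.1, which is the lower bound for $d\ge2$. It also treats the case $d=1$ (Theorem 4.2), passes from worst-case errors to fixed problems (Corollary 4.1), and bounds the accuracy available at a single value of $k$ (Proposition 4.1). Section 5 gives some final comments.

## 2. Notation and Preliminaries

We use the Euclidean norm $\|\cdot\|$ and write $|A|$ for the Lebesgue measure of $A$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Nodes are counted with multiplicity. The functions $\psi$ and $f$ are continuous. We always put
$$r_k:=\rho_k^{-1/2}.$$

**2.1. Regular solutions.** Let $\bar x$ be feasible for (P), with a nonempty active set $\{t\in T:f(t,\bar x)=0\}$. Suppose that $\psi$ is $C^2$ near $\bar x$ and that $f$ is $C^3$ near $T\times\{\bar x\}$. Our first condition is the usual reduction hypothesis.

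**(A1)** At each active index $\bar t$, the derivative of $f(\cdot,\bar x)$ is nonzero in every coordinate in which $\bar t$ equals $0$ or $1$, and the Hessian in the remaining coordinates is negative definite.

Under (A1) there are finitely many active indices $\bar t_1,\dots,\bar t_p$. By the implicit function theorem, each $\bar t_j$ continues to a local maximizer $\tau_j(x)$ of $f(\cdot,x)$ on $T$, which lies in the same open face and is $C^2$ in $x$. The functions $g_j(x):=f(\tau_j(x),x)$ are $C^2$ and satisfy $\nabla g_j(x)=\nabla_xf(\tau_j(x),x)$. Near $\bar x$, the constraints of (P) are equivalent to $g_1,\dots,g_p\le0$ (see [5]). Put
$$\Lambda:=\Big\{\mu\in\mathbb R^p_+:\nabla\psi(\bar x)+\sum_j\mu_j\nabla g_j(\bar x)=0\Big\}.$$

**(A2)** There is a vector $\xi_0$ with $\langle\nabla g_j(\bar x),\xi_0\rangle<0$ for all $j$.

**(A3)** The set $\Lambda$ is nonempty. For every $\mu\in\Lambda$, the matrix $\nabla^2\psi(\bar x)+\sum_j\mu_j\nabla^2g_j(\bar x)$ is positive definite on the cone $\{\xi:\langle\nabla\psi(\bar x),\xi\rangle\le0,\ \langle\nabla g_j(\bar x),\xi\rangle\le0\text{ for all }j\}$.

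**Definition 2.1.** We call $\bar x$ a *regular solution* if the above smoothness assumptions and (A1)–(A3) hold.

A regular solution is a strict local minimizer, and its set $\Lambda$ is compact. We do not assume convexity, uniqueness of $\mu$, or positivity of its entries. The next error bound is known near each point of $\{\bar x\}\times\Lambda$ (see [4] and [7, Section 1.3]), and compactness makes it uniform.

**Proposition 2.1.** *If $\bar x$ is regular, then all $(x,\mu)\in\mathbb R^n\times\mathbb R^p_+$ near $\{\bar x\}\times\Lambda$ satisfy*
$$\|x-\bar x\|+\operatorname{dist}(\mu,\Lambda)\le C\Big(\Big\|\nabla\psi(x)+\sum_j\mu_j\nabla g_j(x)\Big\|+\sum_j|\min\{\mu_j,-g_j(x)\}|\Big).$$

**2.2. The approximating problems.** We have
$$\nabla\varphi_k(x)=\sum_{i=1}^k\alpha_i(x)\nabla_xf(t_i,x),\qquad\alpha_i(x):=\frac{\exp[\rho_kf(t_i,x)]}{\sum_{l=1}^k\exp[\rho_kf(t_l,x)]}.$$
A feasible point $x_k$ of $(\mathrm P_k)$ is *stationary* if $\nabla\psi(x_k)+\lambda_k\nabla\varphi_k(x_k)=0$ and $\lambda_k\varphi_k(x_k)=0$ for some $\lambda_k\ge0$. As in [2], its multiplier measure is $\sigma_k:=\lambda_k\sum_{i\le k}\alpha_i(x_k)\delta_{t_i}$.

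The following statement is [2, Theorem 4.1], applied to the sum of $\psi$ and the indicator function of a ball.

**Proposition 2.2.** *Let $(t_i)$ be dense and let $\rho_k^{-1}\ln k\to0$. If $\bar x$ is the unique minimizer of* (P) *in a closed ball, then the minimizers of $(\mathrm P_k)$ in that ball converge to $\bar x$.*

## 3. Log-exponential Approximation along a Dyadic Sequence

We use the digit reversal of van der Corput [18] in a cube larger than $T$. For $i\ge1$, write
$$i-1=\sum_{m\ge0}\sum_{l=1}^db_{m,l}\,2^{md+l-1},\qquad b_{m,l}\in\{0,1\},$$
and define
$$s_i:=\Big(-\frac12+\sum_{m\ge0}b_{m,l}2^{-m}\Big)_{l=1}^d,\qquad t_i:=\text{the Euclidean projection of }s_i\text{ onto }T.\tag{3.1}$$
The projection places a positive proportion of the nodes on each face of $T$. This allows us to treat active indices on the boundary.

A *block of level $j$* is a set of indices $\{N2^{jd}+1,\dots,(N+1)2^{jd}\}$, where $N\ge0$ is an integer. The points $s_i$ of such a block form a shifted grid
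$$(\zeta+h_j\mathbb Z^d)\cap[-\tfrac12,\tfrac32)^d,\qquad h_j:=2^{1-j}.$$
In particular, $(t_i)$ is dense in $T$. Throughout this section, the nodes are given by (3.1) and
$$\rho_k^{-1}\ln k\to0,\qquad\rho_k=o(k^{2/d}).\tag{3.2}$$
We abbreviate $r=r_k$ and set $D_k:=1/(kr^d)$. Both quantities tend to zero.

The first lemma concerns Gaussian sums. Their accuracy on a complete lattice is classical (see [9]); we need an estimate for every initial segment of the sequence.

**Lemma 3.1.** *Fix $c_0\in(0,\frac12)$ and split the coordinates as $t=(t',t'')\in\mathbb R^\nu\times\mathbb R^{d-\nu}$, where $0\le\nu\le d$. Let $\tau'\in[c_0,1-c_0]^\nu$ and $\tau''\in\{0,1\}^{d-\nu}$. Let $H$ be a symmetric matrix with eigenvalues in $[c_0,1/c_0]$, and let $\omega:[0,1]^{d-\nu}\to[0,1]$ satisfy $\omega(\tau'')=1$. Put*
$$y_i:=(t_i'-\tau')/r,\qquad\gamma_i:=\omega(t_i'')\,e^{-\langle Hy_i,y_i\rangle/2}.$$
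*Then, for all large $k$, uniformly in $\tau$, $H$ and $\omega$,*
$$\sum_{i\le k}\gamma_i\asymp kr^\nu,\qquad\Big\|\sum_{i\le k}\gamma_iy_i\Big\|\le Ckr^\nu(r+D_k).$$

*Proof.* Let $\chi(y)$ be either $e^{-\langle Hy,y\rangle/2}$ or its product with a coordinate of $y$. For $\nu=0$, we read $\chi=\int\chi=1$. It suffices to prove that
$$\sum_{i\le k}\omega(t_i'')\chi(y_i)=W\int_{\mathbb R^\nu}\chi+O\big(kr^\nu(r+D_k)\big),\qquad\text{with }W\asymp kr^\nu.\tag{3.3}$$
If $t_i'\ne s_i'$, both points are at distance at least $c_0$ from $\tau'$. We may therefore replace $t_i'$ by $s_i'$, at a total cost $O(ke^{-c/r^2})=O(kr^{\nu+1})$.

Let $j_0$ be the least $j$ with $h_j\le r$. Then $2^{j_0}\asymp1/r$, and $j_0\ge2$ for large $k$. On a block of level $j\ge j_0$, the sum factors into a sum over $s''$ and a sum over $s'$. In each coordinate, at least a quarter of the grid values project to $0$, and at least a quarter project to $1$. So the first factor $\Omega$ satisfies $\Omega\asymp2^{j(d-\nu)}$.

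Extending the second factor to the whole lattice changes it by $O((r/h_j)^\nu e^{-c/r^2})$. The Fourier transform of $\chi$ has Gaussian decay. By Poisson summation, the block therefore contributes
$$\Omega\,(r/h_j)^\nu\Big(\int\chi+O\big(r+e^{-c(r/h_j)^2}\big)\Big),\qquad\text{where }\Omega\,(r/h_j)^\nu\asymp2^{jd}r^\nu.\tag{3.4}$$

The expansion of $k$ in base $2^d$ splits $\{1,\dots,k\}$ into fewer than $2^d$ blocks of each level $j\ge j_0$, and a remainder contained in one block of level $j_0$. Summing absolute values over that last block bounds the contribution of the remainder by $Cr^{\nu-d}$. The exponential errors in (3.4) add up to at most
$$C\sum_{j\ge j_0}2^{jd}r^\nu e^{-c4^{j-j_0}}\le Cr^{\nu-d}=Ckr^\nu D_k.$$
Finally, the complete blocks contain at least $k-2^{j_0d}\ge k/2$ indices. This proves (3.3). □

We now pass from Gaussians to the weights that occur in $(\mathrm P_k)$.

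**Proposition 3.1.** *Let $\bar x$ be regular, and let $\nu_j$ be the dimension of the open face containing $\bar t_j$. There are disjoint relatively open neighborhoods $V_j\subset T$ of the points $\bar t_j$, and a ball $X$ centered at $\bar x$, with the following property. For all large $k$, all $x\in X$ and all $q\in C^2(T)$,*
$$Z_j(x):=\sum_{i\le k,\ t_i\in V_j}e^{\rho_k(f(t_i,x)-g_j(x))}\asymp kr^{\nu_j}\tag{3.5}$$
*and*
$$\Big|\frac1{Z_j(x)}\sum_{i\le k,\ t_i\in V_j}e^{\rho_k(f(t_i,x)-g_j(x))}q(t_i)-q(\tau_j(x))\Big|\le C\|q\|_{C^2}(r^2+rD_k).\tag{3.6}$$

*Proof.* Fix $j$ and put $\tau=\tau_j(x)$ and $\nu=\nu_j$. Let $t'$ denote the coordinates along the face of $\bar t_j$, and $t''$ the other coordinates. Set
$$H=-\nabla^2_{t't'}f(\tau,x),\quad b=\nabla_{t''}f(\tau,x),\quad y=\frac{t'-\tau'}r,\quad z=\frac{t''-\tau''}{r^2}.$$
By (A1), for $x$ near $\bar x$ the matrix $H$ is uniformly positive definite, and $\langle b,z\rangle\le-c\|z\|$ for all $t\in T$. Taylor's formula gives
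$$\rho_k(f(t,x)-g_j(x))=-\tfrac12\langle Hy,y\rangle+\langle b,z\rangle+\mathcal R,\qquad|\mathcal R|\le C\|t-\tau\|(\|y\|^2+\|z\|).$$

Define $\gamma_i$ as in Lemma 3.1, with $\omega(t'')=e^{\langle b,z\rangle}$. Let $w_i$ be the summand in (3.5) if $t_i\in V_j$, and let $w_i=0$ otherwise. Choose $V_j$ and $X$ so small that $|\mathcal R|\le\frac12\big(\frac12\langle Hy,y\rangle-\langle b,z\rangle\big)$ on $V_j\times X$, and so that $\tau$ stays at a positive distance from $T\setminus V_j$.

For $t_i\in V_j$, we then have $w_i\le\gamma_i^{1/2}$ and $|w_i-\gamma_i|\le|\mathcal R|\gamma_i^{1/2}$. Since $\|t-\tau\|\le r(\|y\|+\|z\|)$, it follows that
$$(1+\|y_i\|)|w_i-\gamma_i|\le Cre^{-c\|y_i\|^2},\qquad(\|y_i\|^2+\|z_i\|)w_i\le Ce^{-c\|y_i\|^2}.$$
These bounds also hold for $t_i\notin V_j$, because in that case $\|y_i\|^2+\|z_i\|\ge c/r^2$.

Lemma 3.1 with $\omega\equiv1$ gives $\sum_ie^{-c\|y_i\|^2}\le Ckr^\nu$. Applying the lemma also to the $\gamma_i$, we obtain (3.5) and
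$$\Big\|\sum_iw_iy_i\Big\|\le Ckr^\nu(r+D_k),\qquad\sum_iw_i(\|y_i\|^2+\|z_i\|)\le Ckr^\nu.$$
Estimate (3.6) now follows from the expansion
$$q(t)=q(\tau)+r\langle\nabla_{t'}q(\tau),y\rangle+O\big(\|q\|_{C^2}\,r^2(\|y\|^2+\|z\|)\big).\qquad\square$$

**Theorem 3.1.** *Let $\bar x$ be a regular solution of* (P)*, and assume* (3.1) *and* (3.2)*. Then, for large $k$, the problems $(\mathrm P_k)$ have stationary local minimizers that converge to $\bar x$. Moreover, put*
$$\Theta_k:=\rho_k^{-1}\ln\rho_k+r_kD_k.$$
*For every sequence of stationary points $x_k\to\bar x$, there are $\bar\mu^k\in\Lambda$ such that, for all large $k$ and all $q\in C^2(T)$,*
$$\|x_k-\bar x\|\le C\Theta_k,\qquad\Big|\int_Tq\,d\sigma_k-\sum_j\bar\mu_j^kq(\bar t_j)\Big|\le C\|q\|_{C^2}\Theta_k.\tag{3.7}$$

*Proof.* Shrinking $X$, we may assume that $f\le-c$ on $(T\setminus\bigcup_jV_j)\times X$. Let $x_k\to\bar x$ be feasible for $(\mathrm P_k)$, and put $\pi_j:=\sum_{t_i\in V_j}\alpha_i(x_k)$. Feasibility gives $k^{-1}Z_j(x_k)e^{\rho_kg_j(x_k)}\le1$. Hence, by (3.5),
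$$g_j(x_k)\le C\rho_k^{-1}\ln\rho_k.\tag{3.8}$$

Suppose that $\varphi_k(x_k)=0$. Then $\alpha_i(x_k)=k^{-1}e^{\rho_kf(t_i,x_k)}$, so the nodes outside $\bigcup_jV_j$ have total weight at most $e^{-c\rho_k}$. Proposition 3.1 yields
$$\pi_j\le Ce^{\rho_kg_j(x_k)},\qquad\sum_i\alpha_i(x_k)q(t_i)=\sum_j\pi_jq(\tau_j(x_k))+O(\|q\|_{C^2}\Theta_k).\tag{3.9}$$
Taking for $q$ the components of $\nabla_xf(\cdot,x_k)$, and using (A2), we get
$$\nabla\varphi_k(x_k)=\sum_j\pi_j\nabla g_j(x_k)+O(\Theta_k),\qquad\langle\nabla\varphi_k(x_k),\xi_0\rangle\le-c.\tag{3.10}$$

Proposition 2.2 provides local minimizers converging to $\bar x$. By (3.10), the constraint has a nonzero gradient at these points whenever it is active, so they are stationary.

Now let $x_k\to\bar x$ be any stationary points, and put $\mu_j^k:=\lambda_k\pi_j$. If $\lambda_k>0$, then $\varphi_k(x_k)=0$. Thus (3.10) shows that $(\lambda_k)$ is bounded and that
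$$\nabla\psi(x_k)+\sum_j\mu_j^k\nabla g_j(x_k)=O(\Theta_k).$$
If $g_j(x_k)\ge-\rho_k^{-1}\ln\rho_k$, then $|g_j(x_k)|\le C\Theta_k$ by (3.8). Otherwise $\mu_j^k\le C/\rho_k$, either because $\lambda_k=0$ or by (3.9). In both cases,
$$|\min\{\mu_j^k,-g_j(x_k)\}|\le C\Theta_k.$$

The sequence $(\mu^k)$ is bounded and its accumulation points lie in $\Lambda$. So Proposition 2.1 applies for large $k$ and gives $\|x_k-\bar x\|+\operatorname{dist}(\mu^k,\Lambda)\le C\Theta_k$. Let $\bar\mu^k$ be the projection of $\mu^k$ onto $\Lambda$. The second estimate in (3.7) follows from (3.9) and the Lipschitz continuity of the maps $\tau_j$; when $\lambda_k=0$, it follows directly from $\sigma_k=0$ and $\mu^k=0$. □

By (1.1), the two terms of $\Theta_k$ have the same order when $r_k=R_k$.

**Corollary 3.1.** *Let $d\ge1$, let the nodes be given by* (3.1)*, and let $\rho_k=(k\ln k)^{2/(d+1)}$ for $k\ge2$. Then, at every regular solution,* (3.7) *holds with $\varepsilon_k$ in place of $\Theta_k$.*

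**Remark 3.1.** If $k=2^{jd}$, the first $k$ indices form one block. By (3.4), we may then replace $D_k$ by $\exp(-ck^{2/d}/\rho_k)$ in all the estimates above. Take $\rho_k=\theta k^{2/d}/\ln k$, with $\theta>0$ small enough for the given problem. The error at these values of $k$ is then $O(k^{-2/d}\ln^2k)$. Thus the optimality of $\varepsilon_k$ cannot be proved by looking at one value of $k$ at a time.

## 4. Lower Bounds for Arbitrary Sequences

From now on, $(t_i)\subset T$ and $(\rho_k)\subset(0,\infty)$ are arbitrary. We assume neither density of the nodes nor any growth or monotonicity of the parameters.

For $a\in(0,1)^d$, consider the linear semi-infinite program in $(x,\beta)\in\mathbb R^d\times\mathbb R$
$$\min\ \beta-\langle a,x\rangle\quad\text{subject to}\quad\langle t,x\rangle-\tfrac12\|t\|^2-\beta\le0\ \text{ for all }t\in T.\tag{P$^a$}$$
Its unique solution is $(a,\frac12\|a\|^2)$. This solution is regular: the only active index is $a$, the reduced constraint is $\frac12\|x\|^2-\beta\le0$, and the multiplier is $1$.

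Let $e_k(a)$ be the distance from this solution to the optimal set of the $k$-th approximating problem, with $e_k(a)=+\infty$ if that set is empty. Fix an open cube $U\subset(0,1)^d$ and put
$$E_k:=\sup_{a\in U}e_k(a).$$
Let $U'$ and $U''$ be the concentric closed cubes whose sides are one half and one quarter of the side of $U$. In this section, $c$ and $C$ depend only on $d$ and $U$.

Write $G_s(y):=(2\pi s^2)^{-d/2}e^{-\|y\|^2/(2s^2)}$ and
$$u_k(x):=\sum_{i\le k}G_{r_k}(x-t_i).$$
The approximating constraint is $\phi_k(x)\le\beta$, where $\phi_k$ is the convex function
$$\phi_k(x)=\tfrac12\|x\|^2+\frac1{\rho_k}\ln\Big(\frac1k\sum_{i\le k}e^{-\rho_k\|x-t_i\|^2/2}\Big).$$
The optimal points are the pairs $(x,\phi_k(x))$ with $\nabla\phi_k(x)=a$, and
$$\nabla\phi_k(x)=x+r_k^2\nabla\ln u_k(x).$$

We first record what accuracy at one step implies.

**Lemma 4.1.** *Suppose that $E_k\le E$, where $E>0$ is sufficiently small in terms of $d$ and $U$. Then:*

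*(i) $\|\nabla\ln u_k\|\le E/r_k^2$ on $U'$.*

*(ii) $r_k^2\le CE/\ln(1/E)$.*

*(iii) Every point of $U''$ lies within distance $C(r_k+E)$ of one of $t_1,\dots,t_k$. In particular, $r_k+E\ge ck^{-1/d}$.*

*Proof.* *(i)* Let $x\in U'$ and $b:=\nabla\phi_k(x)-x$, and suppose that $\|b\|>E$. Choose $E'$ with $E<E'<\min\{\|b\|,2E\}$, and put $a:=x+E'b/\|b\|\in U$. There is a point $x_a$ with $\nabla\phi_k(x_a)=a$ and $\|x_a-a\|\le E$. Monotonicity of $\nabla\phi_k$ gives
$$0\le\langle\nabla\phi_k(x)-a,x-x_a\rangle=\Big(1-\frac{E'}{\|b\|}\Big)\langle b,x-x_a\rangle.$$
But $\langle b,x-x_a\rangle\le(E-E')\|b\|<0$, a contradiction.

*(ii)* Let $a\in U$ and $C_0:=\sqrt{d+1}$. The optimal value of the approximating problem is at least $-\frac12\|a\|^2-C_0E$ and at most $\phi_k(a)-\|a\|^2$. Hence $\phi_k(a)-\frac12\|a\|^2\ge-C_0E$. Power means increase with the exponent, so
$$\frac1k\sum_{i\le k}e^{-\rho\|a-t_i\|^2/2}\ge e^{-C_0E\rho}\qquad\text{for all }\rho\ge\rho_k.$$
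Integration over $a\in U$ yields $(2\pi/\rho)^{d/2}\ge|U|e^{-C_0E\rho}$. For $\rho=\frac d{4C_0E}\ln\frac1E$, the left side is $O(E^{d/2})$ and the right side equals $|U|E^{d/4}$. For small $E$, this value of $\rho$ must therefore be smaller than $\rho_k$.

*(iii)* Let $x\in U''$, $r=r_k$ and $\varrho=\min_{i\le k}\|x-t_i\|$. Let $v$ range over the $2d$ signed coordinate vectors. By (ii), $x+rv\in U'$. For each $i$, some $v$ satisfies $\langle v,t_i-x\rangle\ge\varrho/\sqrt d$. Therefore
$$u_k(x)\exp\Big(\frac\varrho{r\sqrt d}-\frac12\Big)\le\sum_vu_k(x+rv)\le2d\,u_k(x)e^{E/r},$$
where the last step uses (i). Thus $\varrho\le C(r+E)$. The final assertion follows by comparing volumes. □

The next lemma compares two steps with similar parameters. If both are accurate, then the set of nodes added between them can have an edge only where the density of nodes is high.

**Lemma 4.2.** *Let $k<k'$, $r:=r_k$ and $Y:=\{t_i:k<i\le k'\}$. Suppose that $E_k,E_{k'}\le E$, where $E>0$ is sufficiently small in terms of $d$ and $U$, and that*
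$$r/2\le r_{k'}\le2r,\qquad E\le r,\qquad k'\le e^{1/r}.$$
*If $z\in U''$ and $\operatorname{dist}(z,Y)=8\sqrt d\,r$, then*
$$u_k(z)+u_{k'}(z)\ge c\,r^{1-d}/E.$$

*Proof.* Put $s=4r$ and $w:=\sum_{k<i\le k'}G_s(\cdot-t_i)$. We have $\Delta G_s(y)=s^{-4}(\|y\|^2-ds^2)G_s(y)$. So every term of $\Delta w(z)$ is positive, and the nearest node alone gives
$$\Delta w(z)\ge cr^{-d-2}.\tag{4.1}$$

For $j\in\{k,k'\}$, let $\varsigma_j:=(s^2-r_j^2)^{1/2}\in[3r,4r]$. Then $w=u_{k'}*G_{\varsigma_{k'}}-u_k*G_{\varsigma_k}$, and
$$\Delta(u_j*G_{\varsigma_j})(z)=\int\langle\nabla u_j(z-y),\nabla G_{\varsigma_j}(y)\rangle\,dy.$$
If $z-y\in U'$, Lemma 4.1(i) and $E\le r$ give
$$\|\nabla u_j(z-y)\|\le4Er^{-2}u_j(z)e^{4\|y\|/r}.$$
This part of the integral is at most $CEr^{-3}u_j(z)$ in absolute value. On the remaining part $\|y\|\ge c$. Since $\|\nabla u_j\|_{L^1}\le Ck'/r$, that part is at most $Ck'r^{-1}e^{-c/r^2}\le C$. Hence
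$$\Delta w(z)\le CEr^{-3}\big(u_k(z)+u_{k'}(z)\big)+C.$$
By Lemma 4.1(ii), $r$ is small, and comparison with (4.1) completes the proof. □

We can now prove the main result. It also shows that the scale of $\rho_k$ in Corollary 3.1 is forced, in the sense of the lower limit.

**Theorem 4.1.** *Let $d\ge2$, and let the nodes and the parameters be arbitrary. If $\eta>0$ and $E_k\le\eta\varepsilon_k$ for all large $k$, then*
$$\frac c\eta\le\liminf_{k\to\infty}\frac{\rho_k}{(k\ln k)^{2/(d+1)}}\le C\eta^{2/(d-1)}.\tag{4.2}$$
*Consequently, there is $c_*>0$, depending only on $d$ and $U$, such that every choice of nodes and parameters satisfies*
$$\limsup_{k\to\infty}E_k/\varepsilon_k\ge c_*.$$

*Proof.* Below, the meaning of "large" and the symbols $O$ and $o$ may depend on $\eta$, but $c$ and $C$ do not. Since $d\ge2$, we have $\varepsilon_k=o(k^{-1/d})$. So Lemma 4.1 gives, for large $k$,
$$ck^{-1/d}\le r_k\le C\sqrt\eta\,R_k.\tag{4.3}$$
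This proves the first inequality in (4.2).

For the second one, fix a large integer $K$ and put
$$\ell:=R_K\ln K,\qquad J:=\lceil2\ln K\rceil.$$
The cube $U''$ contains at least $c\ell^{-d}$ disjoint closed cubes of side $\ell$. One of them, say $Q$, contains at most $CK\ell^d$ of the first $K$ nodes. Note that $K\ell^d=K^{1/(d+1)+o(1)}$. We follow the next nodes that enter $Q$, and divide the argument into three claims.

*Claim 1: At least $J$ indices $i\in(K,K^2]$ satisfy $t_i\in Q$. Among the first $J$ of them, there are $k<k'$ with $r_k/2\le r_{k'}\le2r_k$.*

By Lemma 4.1(iii) and (4.3), balls of radius $O(R_{K^2})$ centered at the first $K^2$ nodes cover $Q$. Since $\ell/R_{K^2}\ge K^{1/(d+1)}$, at least $K^{d/(d+1)-o(1)}$ of these nodes lie in $Q$. This exceeds $CK\ell^d+J$, because $d\ge2$.

For $K<i\le K^2$, (4.3) gives $c/K\le r_i\le1$. Thus $\lfloor\log_2r_i\rfloor$ takes at most $\log_2K+C<J$ values, and two of the $J$ indices share a value. This proves the claim.

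Fix such $k$ and $k'$, and put $r:=r_k$ and $E:=\eta\varepsilon_k$. Since $(\varepsilon_i)$ is eventually decreasing, $E_k,E_{k'}\le E$. By (4.3), $r=O(R_K)$, and $r/E$ is at least a positive power of $K$.

*Claim 2: There are $z\in Q$ and $j\in\{k,k'\}$ with $u_j(z)\ge cr^{1-d}/E$.*

The set $Y=\{t_i:k<i\le k'\}$ has at least one and at most $J$ points in $Q$. We have $r=o(\ell)$ and, since $d\ge2$, also $Jr^d=o(\ell^d)$. So the closed balls of radius $8\sqrt d\,r$ centered at the points of $Y$ do not cover the concentric cube of side $\ell/2$. By continuity, some $z\in Q$ satisfies $\operatorname{dist}(z,Y)=8\sqrt d\,r$. As $E\le r$ and $k'\le K^2\le e^{1/r}$, Lemma 4.2 proves the claim.

*Claim 3: With $m:=\min\{\ell,r^2/E\}$, we have $m^du_j(z)\le CK\ell^d$.*

Take a cube of side $m$ that contains $z$ and is contained in $Q$. Let $Q_0$ be its concentric cube of side $m/2$. By Lemma 4.1(i), $\|\nabla\ln u_j\|\le4/m$ on $Q$, so $u_j\ge cu_j(z)$ on $Q_0$. Nodes outside $Q$ are at distance at least $m/4$ from $Q_0$. Therefore
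$$cm^du_j(z)\le\int_{Q_0}u_j\le\#\{i\le j:t_i\in Q\}+CK^2e^{-cm^2/r^2}.$$
The first term on the right is at most $CK\ell^d+J$. The second tends to zero, because $r/m=O(1/\ln K)$. This proves the claim.

Claims 2 and 3 give
$$r^{1-d}m^d\le CEK\ell^d.\tag{4.4}$$
Suppose that $m=r^2/E$. Then (4.4) reads $r^{d+1}\le CE^{d+1}K\ell^d$. By (4.3) and $K\le k$, this implies
$$k^{-(d+1)/d}\le k^{-2+1/(d+1)+o(1)}.$$
This is impossible for large $K$, since $\frac{d+1}d\le\frac32<\frac53\le2-\frac1{d+1}$.

Hence $m=\ell$, and (4.4) and (1.1) give
$$r_k^{1-d}\le C\eta\,\varepsilon_kK\le C\eta R_k^{1-d}.$$
In other words, $\rho_kR_k^2\le C\eta^{2/(d-1)}$. As $k>K$ and $K$ is arbitrarily large, (4.2) follows. Finally, (4.2) forces $\eta\ge c_*$ for some $c_*>0$ depending only on $d$ and $U$. □

**Remark 4.1.** For unsmoothed discretization, $\phi_k$ is replaced by $\max_{i\le k}(\langle t_i,x\rangle-\frac12\|t_i\|^2)$. A node nearest to $x$ is a subgradient of this function at $x$. So, when $E_k$ is small, the proof of Lemma 4.1(i) shows that every point of $U'$ lies within distance $E_k$ of a node. Hence $E_k\ge ck^{-1/d}$ for every choice of nodes. For $d\ge2$, this is of larger order than $\varepsilon_k$.

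**4.1. One-dimensional index sets.** For $d=1$, the preceding proof cannot exclude narrow clusters of nodes inside $Q$. A maximal inequality deals with them, at the cost of an arbitrarily small power of $k$.

**Theorem 4.2.** *Let $d=1$. For arbitrary nodes and parameters, and for every $\gamma>1$,*
$$\limsup_{k\to\infty}k^\gamma E_k=+\infty.$$

*Proof.* Otherwise, there is $\theta\in(0,\frac1{20})$ such that $E_k\le k^{-1-10\theta}$ for all large $k$. Lemma 4.1 gives $c/k\le r_k\le k^{-1/2-5\theta}$ for large $k$, so
$$\kappa:=\limsup_{k\to\infty}\frac{\ln(1/r_k)}{\ln k}\in[\tfrac12+5\theta,1].$$

Let $A_j$ be the set of points $x$ for which some $s>0$ satisfies
$$\#\{i\le2^j:|t_i-x|<s\}>s\,2^{(j-1)(1+5\theta)}.$$
The Hardy–Littlewood weak-type inequality for finite measures gives $|A_j|\le C2^{-5\theta j}$. Remove from the middle half of $U''$ all the sets $A_j$ with $j$ sufficiently large. What remains is a set $S$ of positive measure. A Gaussian density is an average of uniform densities on centered intervals. Hence
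$$u_k(x)\le k^{1+5\theta}\qquad\text{for all }x\in S\text{ and all large }k.\tag{4.5}$$
Call an index $i$ *close* if $\operatorname{dist}(t_i,S)\le i^{-\kappa+2\theta}$.

*Claim: For large $L$, any two close indices $k<k'$ in $(L,2L]$ with $r_k/2\le r_{k'}\le2r_k$ satisfy $k'-k>B:=L^{1+8\theta-\kappa}$.*

Suppose that $k'-k\le B$, and put $r=r_k$ and $E=L^{-1-10\theta}$. From $cL^{-\kappa-\theta}\le r\le L^{-1/2-5\theta}$ and the bounds on $\kappa$, we get
$$Br\le L^{-2\theta},\qquad r/E\ge cBL^\theta,\qquad r^2/E\ge cL^{-\kappa+8\theta}.\tag{4.6}$$
The set $Y=\{t_i:k<i\le k'\}$ has at most $B$ points. Consider the component of its open $8r$-neighborhood that contains $t_{k'}$, and let $z$ be an endpoint of this component. Then $\operatorname{dist}(z,Y)=8r$ and $|z-t_{k'}|\le16Br$.

Choose $x\in S$ with $|x-t_{k'}|\le2L^{-\kappa+2\theta}$. By (4.6), for large $L$ we have $z\in U''$ and $|z-x|\le r^2/E$. So Lemma 4.1(i) and (4.5) give $u_k(z)+u_{k'}(z)\le CL^{1+5\theta}$. On the other hand, Lemma 4.2 bounds this sum below by $cL^{1+10\theta}$. This contradiction proves the claim.

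On $(L,2L]$, the integer $\lfloor\log_2r_i\rfloor$ takes $O(\ln L)$ values. By the claim, this interval contains at most $C(1+L/B)\ln L=O(L^{\kappa-7\theta})$ close indices. Summing over dyadic intervals, we find that there are $O(k^{\kappa-7\theta})$ close indices up to $k$.

Finally, there are arbitrarily large $k$ with $r_k\le k^{-\kappa+\theta}$. For such $k$, Lemma 4.1(iii) places each point of $S$ within distance $Ck^{-\kappa+\theta}$ of some $t_i$ with $i\le k$. This index is close, because $Ck^{-\kappa+\theta}\le k^{-\kappa+2\theta}\le i^{-\kappa+2\theta}$. Hence $|S|=O(k^{-6\theta})$, which contradicts $|S|>0$. □

**4.2. Fixed problems and single steps.** In Theorems 4.1 and 4.2, the worst problem may depend on $k$. A category argument removes this dependence, and gives the converse of Corollary 3.1.

**Corollary 4.1.** *Fix any nodes and any parameters. If $d\ge2$, let $\varepsilon_k'>0$ satisfy $\varepsilon_k'=o(\varepsilon_k)$. If $d=1$, let $\varepsilon_k'=k^{-\gamma}$ with $\gamma>1$. Then*
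$$\limsup_{k\to\infty}e_k(a)/\varepsilon_k'=+\infty$$
*for all $a$ in a dense $G_\delta$ subset of $(0,1)^d$.*

*Proof.* The inequality $e_k(a)\le s$ means that some $x$ satisfies $\nabla\phi_k(x)=a$ and $\|(x,\phi_k(x))-(a,\frac12\|a\|^2)\|\le s$. By compactness, this is a closed condition on $a$. So the sets
$$F_M:=\{a\in(0,1)^d:e_k(a)\le M\varepsilon_k'\text{ for all }k\ge M\},\qquad M\in\mathbb N,$$
are relatively closed. By Theorems 4.1 and 4.2, none of them contains an open cube. Baire's theorem completes the proof. □

We finish by showing that the order in Remark 3.1 cannot be improved in the worst case, even by nodes designed for one value of $k$. The proof compares a matrix of low rank with a Gaussian matrix. Ma, Wu and Yang [8] use such rank arguments for finite Gaussian mixtures, and the eigenvalue bound is of the kind studied in [10].

**Proposition 4.1.** *Let $d\ge1$. For arbitrary nodes and parameters, $E_k\ge ck^{-2/d}\ln^2k$ for all large $k$.*

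*Proof.* Suppose that $E_k\le E:=\eta k^{-2/d}\ln^2k$, where $\eta\in(0,1]$ and $k$ is large. By Lemma 4.1, $r=r_k$ satisfies
$$ck^{-2/d}\le r^2\le C\eta k^{-2/d}\ln k.$$
Choose $h\asymp k^{-1/d}$ so that $\mathcal G:=U'\cap h\mathbb Z^d$ has more than $k$ points. The vectors $\big(\sqrt{G_r(x-t_i)/u_k(x)}\big)_{i\le k}$, $x\in\mathcal G$, lie in $\mathbb R^k$, so their Gram matrix $\Gamma$ is singular. Its entries are
$$\Gamma_{xy}=A_{xy}\,\frac{u_k((x+y)/2)}{\sqrt{u_k(x)u_k(y)}},\qquad A_{xy}:=e^{-\|x-y\|^2/(8r^2)}.$$
Lemma 4.1(i) and $E\le r$ give $|\Gamma_{xy}-A_{xy}|\le C(E/r)e^{-\|x-y\|^2/(16r^2)}$. Summing along rows, we obtain $\|\Gamma-A\|\le C(E/r)(r/h)^d$.

The matrix $A$ is a principal submatrix of a convolution operator on $\mathbb Z^d$. By Poisson summation, the symbol of that operator satisfies
$$(\sqrt{8\pi}\,r/h)^d\sum_{v\in\mathbb Z^d}e^{-8\pi^2(r/h)^2\|\xi+v\|^2}\ge(r/h)^de^{-2\pi^2d(r/h)^2}\qquad(\xi\in\mathbb R^d).$$
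The right side is thus a lower bound for the least eigenvalue of $A$. Since $\Gamma$ is singular,
$$k^{-C\eta}\le e^{-2\pi^2d(r/h)^2}\le CE/r\le Ck^{-1/d}\ln^2k.$$
This fails for large $k$ if $\eta$ is small enough. □

## 5. Concluding Remarks

We have studied the log-exponential scheme of [2] on $T=[0,1]^d$, with nodes and parameters fixed independently of the problem. The conclusions are as follows.

- One explicit sequence, with $\rho_k=(k\ln k)^{2/(d+1)}$, gives the error $O(k^{-2/(d+1)}(\ln k)^{(d-1)/(d+1)})$ at every regular solution. Active indices may lie on the boundary. The same order holds for the multiplier measures, tested against $C^2$ functions.
- For $d\ge2$, this order is optimal, including the logarithm. For $d=1$, we have proved only that its exponent is optimal. Whether a gain smaller than every power of $k$ is possible in that case remains open.
- The order $k^{-2/d}\ln^2k$ is available when $k$ is a power of $2^d$, with a suitably scaled parameter, and no single step does better in the worst case. The loss from $2/d$ to $2/(d+1)$ is therefore the cost of being accurate along the whole sequence.
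- The lower bounds concern the equal-weight, nonadaptive scheme $(\mathrm P_k)$. We make no claim about methods that reweight the nodes, discard them, or adapt them to the problem.
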